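# Covariate Shift with Feature Views: View-Additive Predictors Transfer from Every Log-Concave Training Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for covariate shift usually depend on the ratio of the testing density to the training density. In high dimension this ratio can be exponentially large, or undefined, even when every feature view has barely moved. We show that the ratios of the individual views suffice when the training distribution is log-concave and both the predictor and the truth are sums of arbitrary functions of the views.

If every view has density ratio at most $B$, then training squared error $e$ implies clipped testing squared error at most $B\Theta e^{1/r}$. Here $r$ is the length of the longest chain of nonempty intersections of views. For disjoint views of any size, and for overlapping views of bounded size, $\Theta$ is polynomial in the dimension, in $\log(1/e)$, and in the inverse of the smallest eigenvalue of the training correlation matrix.

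Disjoint views therefore lose nothing in the exponent, whereas any overlap lowers the worst-case exponent to $1/2$ or less. When the views are all sets of $k\ge2$ out of more than $k$ variables, the minimax testing rate for well-specified finite logistic models with bounded scores is $m^{-1/k}$ in the sample size $m$, up to logarithms, under both logloss and 0-1 loss.

## 1 Introduction

Under **covariate shift**, the training and testing inputs have different distributions but share one conditional label distribution. Most guarantees for this setting require the training distribution to cover the testing distribution jointly in all variables. That requirement is severe in high dimension. If training inputs are uniform on $[-1,1]^n$ and testing inputs are uniform on $[0,1]^n$, each variable has density ratio 2, but the joint ratio is $2^n$.

Liu and Ziebart (2017) observed that this hurts both main approaches. Importance weighting has high variance, and robust adversarial prediction becomes nearly uninformative. They proposed dividing the input into feature views and treating the shift of each view separately. This raises a question that their analysis leaves open: when does overlap of each view, with no joint overlap at all, guarantee accuracy on the testing distribution? Guarantees of this kind are known for additive models with Gaussian inputs (Dong and Ma, 2023), through an orthogonal expansion that is special to the Gaussian.

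We answer the question for view-additive models under every log-concave training distribution. First, we bound the testing error by a power of the training error, with no smoothness assumption on the functions of the views. For disjoint views, or views of bounded size, the cost is polynomial in the dimension and in the conditioning of the training correlations. Second, we show that the power depends on how the views intersect. It is $1$ for disjoint views, at most $1/2$ once two views overlap, and exactly $1/k$ for interactions of order $k$, up to logarithmic factors.

## 2 Background

### 2.1 Covariate Shift

Write $P$ and $Q$ for the training and testing distributions on $\mathbb R^n$. For $v\subseteq[n]$, let $x_v$ be the corresponding subvector and $P_v,Q_v$ its marginal distributions. A bound on testing error by a power of training error is a *transfer exponent* condition in the sense of Hanneke and Kpotufe (2019). Our aim is to derive one from the marginals $Q_v$ alone.

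### 2.2 Importance Weighting and Robust Prediction

Importance weighting multiplies training losses by $dQ/dP$ (Shimodaira, 2000). Its finite-sample guarantees involve a bound on this ratio or on its second moment (Cortes et al., 2010; Ma et al., 2023).

Robust bias-aware prediction instead minimizes the worst testing loss over conditionals that match training statistics (Liu and Ziebart, 2014). Liu and Ziebart (2017) match the statistics of each view under an intermediate *generalization distribution*. On the generalized views their predictor involves only view-wise ratios, but its constraints are weighted by the conditional ratio of all remaining variables. Double weighting (Segovia-Martín et al., 2023) interpolates between the two approaches and also rests on the joint ratio.

### 2.3 Extrapolation of Additive Models

Stone (1985, 1994) controls the components of an additive or interaction model by their sum when the joint density is bounded above and below on a cube. His constants can deteriorate exponentially with the dimension. Guo and Zhang (2022) obtain sharp constants for additive models under Gaussian copulas.

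The closest work is Dong and Ma (2023). They prove transfer from marginal overlap for additive models under Gaussian assumptions, or under a spectral condition on discrete inputs. Kalavasis et al. (2024) use log-concavity to prove transfer for low-degree polynomials, whereas our components are arbitrary Borel functions.

In tomography, Boman (1984) showed that sums of spaces of functions of projections need not be closed in $L^p$ on convex domains in $\mathbb R^3$. Our lower bound is a quantitative obstruction of this kind.

## 3 Transfer from View-Wise Overlap

### 3.1 Formulation and Main Bound

**Definition 1.** A **view family** $\mathcal V$ is a collection of nonempty subsets of $[n]$ that cover $[n]$, none containing another. Let $k$ be the largest size of a view. Let $\mathcal C$ consist of the nonempty intersections of one or more views.

- The **depth** $r$ is the largest number of sets in a strictly increasing chain in $\mathcal C$.
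- A function is **view-additive** if $F(x)=\sum_{v\in\mathcal V}f_v(x_v)$ on $\mathbb R^n$, for real Borel functions $f_v$.
- $Q$ has **view ratio** at most $B$ if $Q_v\le BP_v$ for every $v\in\mathcal V$.

Always $r\le k$, and $r=1$ exactly when the views are disjoint. The family of all $k$-subsets has $r=k$ when $n>k$.

Throughout, $P$ has a log-concave density, and $\lambda>0$ is the smallest eigenvalue of its correlation matrix. We put
$$\ell(\tau)=2\big(n+\ln(1/\tau)\big)/\lambda .$$
The letter $c$ denotes a sufficiently large absolute constant.

**Theorem 1.** *Let $0<\tau\le1/2$ and $\ell=\ell(\tau)$. There is a Borel set $\Omega$, depending only on $P,\mathcal V,\tau$, such that for every $Q$ with view ratio at most $B$ and every view-additive $F$,*
$$Q(\Omega^c)\le B\,\ell^{cr}\tau^2, \tag{1}$$
$$\mathbb E_Q\big[F^2\mathbf 1_\Omega\big]\le B\,2^{ck(r-1)}\ell^{cr^2}\,\tau^{-2(r-1)}\,\mathbb E_P[F^2]. \tag{2}$$

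We apply this with $F$ the difference between a predictor and the truth. The testing distribution may be singular to $P$. For disjoint views, (2) does not depend on the view size and depends on $\tau$ only logarithmically.

Some assumption on $P$ is necessary. Let $P$ be uniform on $[0,1]^2\cup[1,2]^2$ and $Q$ uniform on $[0,1]\times[1,2]$. The singleton views have ratio 2, yet $\mathbf 1\{x_2>1\}-\mathbf 1\{x_1>1\}$ equals 0 under $P$ and 1 under $Q$.

The assumption can be relaxed in two immediate ways. It need only hold after an increasing change of each variable. Also, any training distribution $P'$ with $P\le B'P'$ can replace $P$ on the right of (2), at the cost of a factor $B'$.

### 3.2 The Role of the Generalization Distribution

The main step expresses the value of $F$ at a testing point through its values at points that each resemble training points.

**Theorem 2.** *For the set $\Omega$ of Theorem 1, there are an integer $N\le\ell^{cr^2}\tau^{-(r-1)}$, signs $\epsilon_1,\dots,\epsilon_N$, and a randomized map from $x\in\Omega$ to points $W_1,\dots,W_N$, none depending on $Q$, with these properties.*

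*(a) $F(x)=\sum_i\epsilon_iF(W_i)$ for every view-additive $F$.*

*(b) If $X\sim Q$ and $Q$ has view ratio at most $B$, then for every $i$ and Borel set $E$,*
$$\Pr(X\in\Omega,\ W_i\in E)\le2^{14kr}B\,P(E).$$

This supplies a replacement for the joint density ratio. Let $\omega$ be the signed sum of the densities, relative to $P$, of the measures in (b). Then $|\omega|\le U:=2^{14kr}BN$. By (a), the signed measure $\omega P$ has exactly the view marginals of $Q$ restricted to $\Omega$. In the cube example of the introduction, the weight $1+\sum_j\operatorname{sign}(x_j)$ plays this role.

Equivalently, the density $1+(\omega-\mathbb E_P\omega)/(4U)$ defines a generalization distribution between $P/2$ and $3P/2$. Each of its views is the same mixture of the views of $P$ and of $Q(\cdot\mid\Omega)$, with weight $Q(\Omega)/(4U)$ on the latter.

### 3.3 Understanding Overlapping Views

To prove Theorem 2, we walk from the testing point to a training point, one coordinate at a time. The change in $F$ at a step involves only the views containing that coordinate. We hold the intersection of those views fixed and treat the change recursively, inside a slice of $P$. The recursion ends after at most $r$ levels.

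Every walk after the first takes place in a slice. A slice of thickness $\tau$ forces about $1/\tau$ steps, which explains the factor $\tau^{-(r-1)}$. Thinner slices have probability only about $\tau^2$: they lie close to the boundary, and their thinness also makes them light.

The identity is a random self-reduction in the spirit of Blum et al. (1993). Shortening the steps near a boundary is the classical device of Whitney chains. Contraction toward an interior point is standard in log-concave sampling (Lovász and Vempala, 2007).

### 3.4 Bounding the Test Loss

Put $\Theta(\delta)=2^{ck(1-1/r)}\ell(\delta)^{cr}$.

**Theorem 3.** *Let $Q$ have view ratio at most $B$.*

*(a) If $F$ is view-additive and $\mathbb E_PF^2\le\delta^2$ with $0<\delta\le1/2$, then*
$$\mathbb E_Q\min(F^2,1)\le B\Theta(\delta)\,\delta^{2/r},\qquad \mathbb E_Q\min(|F|,1)\le B\Theta(\delta)\,\delta^{\min(1,\,2/r)}.$$

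*(b) Let $\mathcal F$ be a finite class of view-additive scores with values in $[-1,1]$. Suppose labels $y\in\{\pm1\}$ have conditional probability $1/(1+e^{-yF^*(x)})$ for some $F^*\in\mathcal F$. Let $\hat F\in\mathcal F$ maximize the unweighted likelihood of $m$ independent training examples. For $0<\eta\le1/2$, put $e_m=\ln(|\mathcal F|/\eta)/m$ and $\Theta=\Theta(1/(2m))$. With probability at least $1-\eta$, simultaneously for all such $Q$,*
$$\text{excess testing logloss}\le B\Theta\,e_m^{1/r},\qquad \text{excess testing 0-1 loss}\le B\Theta\,e_m^{\min(1/2,\,1/r)}.$$

The learner in (b) estimates no density ratio. Part (a) converts any training guarantee in squared error, including a nonparametric one, into a testing guarantee.

## 4 Lower Bounds

Say that $\mathcal V$ has a **gap of order** $a\ge2$ if there are a coordinate $j_0$ and a set $M$ of $a$ other coordinates with two properties. The set $\{j_0\}\cup M$ lies in no view, and for every $j\in M$ the set $\{j_0\}\cup(M\setminus\{j\})$ lies in some view.

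**Theorem 4.** *Suppose $\mathcal V$ has a gap of order $a$. There are a constant $\gamma>0$ depending only on $a$, a uniform distribution $P$ on a convex polytope with $\lambda\ge\gamma$, and a distribution $Q$ with view ratio at most 2, such that the following hold.*

*(a) For every $0<t\le1/2$, some view-additive $F_t$ with values in $[-1,1]$ satisfies*
$$\mathbb E_PF_t^2\le t^{2a}/\gamma,\qquad Q(F_t\ge\gamma)\ge\gamma t^2.$$

*(b) For every $m$ there is a two-element class $\mathcal F$, as in Theorem 3(b), on which every learner has worst-case expected excess testing loss at least $\gamma m^{-1/a}$. This holds for logloss and for 0-1 loss, even if the learner knows $P$ and $Q$.*

The family of all $k$-subsets, with $2\le k<n$, has a gap of order $k=r$. For this family the exponents in Theorem 3 are optimal.

Now suppose that two distinct views $v,v'$ of any family share a coordinate $j_0$. Their union lies in no view. Choose a minimal $M\subseteq(v\cup v')\setminus\{j_0\}$ such that $\{j_0\}\cup M$ lies in no view. This is a gap of order at least 2. Hence squared error transfers with exponent 1, up to logarithms, from all log-concave training distributions **if and only if the views are disjoint**. For every family of depth 2, the optimal exponent is $1/2$.

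## 5 Conclusion

For view-additive models and log-concave training inputs, overlap of the individual views can replace joint overlap. The price in dimension is polynomial for disjoint views and for views of bounded size. The price in rate depends on how the views intersect, and $1/r$ is the best exponent valid for all families of depth $r$.

We have not optimized the degrees of the polynomials. We also leave open whether the factor exponential in $k$ is needed for overlapping views, and what the exact exponent is for each individual family of depth greater than 2.

## References

- M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.
- S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.
- J. Boman. On the closure of spaces of sums of ridge functions and the range of the X-ray transform. *Ann. Inst. Fourier*, 1984.
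- C. Cortes, Y. Mansour, M. Mohri. Learning bounds for importance weighting. *NIPS*, 2010.
- K. Dong, T. Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*, 2023.
- Z. Guo, C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Process. Appl.*, 2022.
- S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.
- A. Kalavasis, I. Zadik, M. Zampetakis. Transfer learning beyond bounded density ratios. Preprint, 2024.
- R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.
- A. Liu, B. Ziebart. Robust classification under sample selection bias. *NIPS*, 2014.
- A. Liu, B. Ziebart. Robust covariate shift prediction with general losses and feature views. arXiv:1712.10043, 2017.
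- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- C. Ma, R. Pathak, M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*, 2023.
- J. Segovia-Martín, S. Mazuelas, A. Liu. Double-weighting for covariate shift adaptation. *ICML*, 2023.
- H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference*, 2000.
- C. Stone. Additive regression and other nonparametric models. *Ann. Statist.*, 1985.
- C. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.*, 1994.

## A Supplement

### A.1 Geometric Preliminaries and Proof of (1)

For $C\subseteq[n]$, let $\bar C$ be its complement. Let $I_C\subset\mathbb R^n$ be the cube with $|x_j|\le1$ on $C$ and $x_j=0$ elsewhere, and put $I=I_{[n]}$. For a function $q$, let $q_C(u)$ be its integral over the slice $\{x_C=u\}$. Thus $q_\emptyset=\int q$ and $q_{[n]}=q$. Marginals of log-concave functions are log-concave by Prékopa's theorem. Constants in $O(\cdot)$ are absolute.

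Rescale the coordinates to have mean 0 and variance 1 under $P$, and take its density $p$ upper semicontinuous. We use two facts from Lovász and Vempala (2007, Section 5):

- An isotropic log-concave density on $\mathbb R^n$ is at most $2^{8n}n^{n/2}$ everywhere, and at least $2^{-8n}$ on the centered ball of radius $1/9$.
- A centered log-concave variable of variance 1 exceeds $t$ in absolute value with probability at most $e^{1-t}$.

Hence $p_{\max}:=\sup p\le2^{8n}(n/\lambda)^{n/2}$, and $p\ge2^{-16n}n^{-n/2}p_{\max}$ on the centered ball of radius $\sqrt\lambda/9$.

Let $L=c_0\ell^2$ for a large absolute constant $c_0$. Then $L\le\ell^{O(1)}$ and $L\ge\max(2,n,\ln(1/\tau))$. Define
$$K=\{x\in LI:\ p(x)\ge e^{-L}p_{\max}\},\qquad q=p\mathbf 1_K .$$
The set $K$ is compact and convex, it contains $I/L$, and
$$P(K^c)\le ne^{1-L}+(2L)^ne^{-L}p_{\max}\le\tau^2 .$$
For $a\in K$, $x\in\mathbb R^n$ and $0\le\sigma\le1/L$, log-concavity gives
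$$q\big((1-\sigma)x+\sigma a\big)\ge e^{-\sigma L}q(x),\qquad\text{and}\qquad (1-\sigma)^ne^{-\sigma L}\ge\tfrac1{12}. \tag{3}$$
We assume $\tau\le1/(2L)$, since otherwise $\Omega=\emptyset$ satisfies Theorems 1 and 2.

**Lemma 1 (thin slices are rare).** *For $C\in\mathcal C$, let*
$$\Omega_C=\{w_C:\ w+\tau I_{\bar C}+\tau^2I\subseteq K\}.$$
*The complement of $\Omega_C$ has $q_C$-mass $O(L^6\tau^2)$.*

*Proof.* Let $K_C$ be the projection of $K$, and call $w$ a lift of $u$ if $w_C=u$. Let $E_1$ be the set of $u\in K_C$ with no lift satisfying $w+2\tau^2I\subseteq K$. Let $E_2$ be the set with no lift satisfying $w+2\tau I_{\bar C}\subseteq K$. Averaging two lifts shows that $K_C\setminus\Omega_C\subseteq E_1\cup E_2$.

By convexity, $(1-\sigma)K+(\sigma/L)I\subseteq K$ for $0\le\sigma\le1$. Taking $\sigma=2L\tau^2$, the set $E_1$ misses $(1-\sigma)K_C$. By (3), the $q$-mass outside $(1-\sigma)K$ is at most $1-(1-\sigma)^ne^{-\sigma L}\le2\sigma L$. So $E_1$ has mass at most $4L^2\tau^2$. The same inclusion gives
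$$E_2\subseteq K_C\setminus(1-2L\tau)K_C. \tag{4}$$

If $C=[n]$, then $E_2$ is empty. Otherwise take $u\in E_2$ with $q_C(u)>0$. The slice of $K$ at $u$ contains no ball of radius $2\tau\sqrt n$. By John's theorem it lies in a slab of width $b=4L^2\tau$, with a unit normal $\theta$ supported on $\bar C$.

Fix $\sigma\in[1/(2L),1/L]$. The points $a_i=i(b/\sigma)\theta$, for integers $0\le i\le\sigma/(Lb)$, lie in $K$. There are at least $1/(8L^4\tau)$ of them. The maps $x\mapsto(1-\sigma)x+\sigma a_i$ send the slice at $u$ to disjoint subsets of the slice at $(1-\sigma)u$. By (3),
$$q_C(u)\le96L^4\tau\;q_C\big((1-\sigma)u\big).$$
Integrate over $E_2$, average over $\sigma$, and substitute $u'=(1-\sigma)u$, which costs a Jacobian factor at most 4. For fixed $u'$, (4) confines the values of $\sigma$ with $u'/(1-\sigma)\in E_2$ to an interval of length $2L\tau$. So $E_2$ has mass at most $96L^4\tau\cdot2L\cdot4\cdot2L\tau$. ∎

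Define
$$\Omega=\{x:\ x_C\in\Omega_C\text{ for all }C\in\mathcal C,\ \text{ and }\ q_v(x_v)\ge p_v(x_v)/2\text{ for all }v\in\mathcal V\}.$$
Each $C\in\mathcal C$ is the intersection of all views containing some set of at most $r$ coordinates. To find such a set, repeatedly add a coordinate of $C$ outside the current intersection; this builds a strictly increasing chain. Hence $|\mathcal V|\le|\mathcal C|\le n^r$.

Since $\int(p-q)\le\tau^2$, we have $P_v(q_v<p_v/2)\le2\tau^2$, and Lemma 1 gives $P_C(\Omega_C^c)=O(L^6\tau^2)$. A union bound using $Q_C\le BP_C$ proves (1). We may also assume $P(\Omega)\ge1/2$, since otherwise the empty set again works after enlarging $c$. By the definition of $\Omega$,
$$Q(X\in\Omega,\ X_v\in E)\le2B\int_Eq_v\qquad(v\in\mathcal V). \tag{5}$$

**Lemma 2 (lifting).** *Let $H$ be a centered axis-parallel box with nonempty interior, and suppose $w+H\subseteq K$. For $C\subseteq[n]$ put*
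$$u=w_C,\qquad G=H/(2L),\qquad q^G(z)=\min_{g\in G}q(z+g).$$
*Then for every $g\in G$,*
$$0<\tfrac1{12}\,q_C(u+g_C)\le(q^G)_C(u)\le q_C(u+g_C).$$

*Proof.* By log-concavity the minimum is attained at a vertex of $G$, so $q^G$ is Borel. The last inequality is immediate, and positivity holds because $w+g$ is interior to $K$.

Let $\sigma=1/L$. For $x$ with $x_C=u+g_C$, put $z=(1-\sigma)(x-g)+\sigma w$. Then $z_C=u$. For every $g'\in G$,
$$z+g'=(1-\sigma)x+\sigma\Big(w+\frac{g'-(1-\sigma)g}{\sigma}\Big),$$
and the point in the large parentheses lies in $w+H\subseteq K$. By (3), $q^G(z)\ge q(x)/e$. Integrating over $x$ gives the middle inequality. ∎

**Lemma 3 (interpolation).** *Let $Y,Y'$ be independent with the same log-concave density $\pi$ on $\mathbb R^j$, and let $0<s<1$. Then $(1-s)Y+sY'$ has density at most $2^j\pi$.*

*Proof.* Its density at $z$ is $(1-s)^{-j}\int\pi(\alpha)\pi(\zeta)\,d\zeta$, where $\alpha=(z-s\zeta)/(1-s)$. Log-concavity gives $\pi(\alpha)\pi(\zeta)\le\pi(z)\,\pi(\alpha)^s\pi(\zeta)^{1-s}$. By Hölder's inequality, $\int\pi(\alpha)^s\pi(\zeta)^{1-s}d\zeta\le((1-s)/s)^{js}$. Finally, $s^{-js}(1-s)^{-j(1-s)}\le2^j$. ∎

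### A.2 Proof for Theorem 2

We build a rooted tree of deterministic shape and attach random points to its nodes. Put
$$\kappa=\frac1{8L},\qquad\beta=\frac{\kappa^{r+1}}{2L},\qquad\tau_0=\frac1{2L},\qquad\tau_d=\tau\quad(d\ge1).$$

**Nodes.** A node at level $d\le r$ carries:

- distinct coordinates $j_1,\dots,j_d$ lying in a common view, and the intersection $C$ of all views that contain them;
- a deterministic centered box $J$ supported on these coordinates;
- a random base point $\xi\in LI$;
- random increments $h_i$ parallel to $e_{j_i}$, such that $h_A:=\sum_{i\in A}h_i\in J$ for all $A\subseteq[d]$.

Its difference operator is $\Delta F(z)=\sum_{A\subseteq[d]}(-1)^{|A|}F(z+h_A)$. The root has $d=0$, $C=\emptyset$, $J=\{0\}$ and $\xi=x$. Note that $\Omega\subseteq LI$, because the views cover $[n]$.

For $C'\supseteq C$ define the boxes
$$H(C')=\kappa^{d-r-1}J+\kappa^d\big(\tau I_{\bar C'}+\tau^2I\big),\qquad H=\kappa^{d-r-1}J+\kappa^d\big(\tau_dI_{\bar C}+\tau^2I\big).$$
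They satisfy
$$H(C')\subseteq H,\qquad J+\kappa^{d+1}\tau_dI_{\bar C}\subseteq\kappa H,\qquad J+\kappa^{d+1}\tau^2I\subseteq\kappa H(C'). \tag{6}$$

We maintain a geometric invariant and a density invariant.

**(G)** For every $C'\in\mathcal C$ containing $C$, some $w$ satisfies $w_{C'}=\xi_{C'}$ and $w+H(C')\subseteq K$.

**(D)** For every view $v\supseteq C$ and every $A\subseteq[d]$, the law of $(\xi+h_A)_v$, restricted to the event $X\in\Omega$, has density at most $B_dq_v$, where $B_d=2B\cdot2^{(k+8)d}$.

At the root, (G) is the definition of $\Omega$ and (D) is (5).

**The anchor of a node.** Lemma 2 applies with the box $H$ and $u=\xi_C$. At the root, take $w=0$. At other nodes $H=H(C)$, and (G) provides $w$. With $G=H/(2L)=4\kappa H$, draw $Z$ from the slice $\{z_C=\xi_C\}$ with density proportional to $q^G$. Then $Z+G\subseteq K$.

Write $\pi_u$ for the probability density proportional to $q$ on the slice $\{z_C=u\}$. Since $h_A\in G$, Lemma 2 shows that, given the node's data,
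$$Z+h_A\ \text{ has density at most }\ 12\,\pi_u,\qquad u=(\xi+h_A)_C. \tag{7}$$
By (D), $u$ has density at most $B_dq_C$. Hence the law of $Z+h_A$, restricted to $X\in\Omega$, has density at most $12B_dq\le2^{14kr}Bp$.

The points $W_i$ are the points $Z+h_A$ of all nodes, with signs $(-1)^{|A|}$. Thus (b) follows once the invariants are verified.

**Children.** Define times
$$s_0=0,\qquad s_1=\beta\tau^2,\qquad s_{i+1}=\min\{1,(1+\beta\tau_d)s_i\}\quad(i\ge1),$$
stopping on reaching 1. There are at most $L^{O(r)}/\tau_d$ of them.

Walk from $\xi$ to $Z$ in stages. In stage $i$, take the coordinates $j\notin C$ in increasing order, and move each by
$$h'=(s_{i+1}-s_i)(Z_j-\xi_j)e_j .$$
Every point visited in stage $i$ has the form $\xi+S(Z-\xi)$, where $S$ is a deterministic diagonal matrix with entries in $\{s_i,s_{i+1}\}$.

Consider a move from $\xi'$ to $\xi'+h'$. If $j_1,\dots,j_d,j$ lie in a common view, create a child. It has base point $\xi'$, the additional increment $h'$, and the box
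$$J+[-b,b]e_j,\qquad b=2L(s_{i+1}-s_i).$$
Its difference at its base point is $\Delta F(\xi')-\Delta F(\xi'+h')$. If the coordinates lie in no common view, this quantity is zero, because each $f_v$ ignores one of them.

Telescoping along the walk shows that $\Delta F(\xi)$ equals $\Delta F(Z)$ plus the differences of the children at their base points. The set $C$ grows strictly from parent to child, so no level exceeds $r$. Expanding from the root proves (a).

The root has at most $L^{O(r)}$ children, and every other node has at most $L^{O(r)}/\tau$. Each node contributes at most $2^r$ points. Hence $N\le L^{O(r^2)}\tau^{-(r-1)}$.

It remains to check the invariants for a child. Its boxes are
$$H'(C')=\kappa H(C')+\kappa^{d-r}[-b,b]e_j. \tag{8}$$
The points to which its invariant (D) refers all have the form $\xi+h_A+S(Z-\xi)$, with $A\subseteq[d]$ and $S$ as above.

**Stages $i\ge1$.** Put $s=s_i$ and $g=(S/s-\mathrm{Id})(Z-\xi)$. Then
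$$\xi+S(Z-\xi)=(1-s)\xi+s(Z+g),\qquad g\in\kappa^{r+1}\tau_dI_{\bar C},\qquad b\le\kappa^{r+1}\tau_d\,s .$$

For (G), let $w$ be the parent's witness for $C'$, and put $w'=(1-s)w+s(Z+g)$. Then $w'_{C'}=\xi'_{C'}$. By (8), each element of $H'(C')$ can be written $a+sa'$ with $a\in\kappa H(C')$ and $a'\in\kappa^{d+1}\tau_dI_{\bar C}$. Now
$$w'+a+sa'=(1-s)(w+a)+s(Z+g+a+a').$$
Here $w+a\in K$, and $g+a+a'\in3\kappa H\subseteq G$ by (6). By convexity the point lies in $K$.

For (D), condition on the parent's data and put $\tilde Z=Z+h_A+g$. The map $Z\mapsto\tilde Z$ is affine, with Jacobian at least 1 on the coordinates $\bar C$. Also $h_A+g\in G$, so $q^G(Z)\le q(\tilde Z)$. Thus (7) holds for $\tilde Z$ too.

Fix a view $v\supseteq C$ and write $(\xi+h_A)_v=(u,\alpha)$, where $u$ is the part in $C$. Let $\zeta=\tilde Z_{v\setminus C}$, and let $\rho_u=q_v(u,\cdot)/q_C(u)$, a log-concave probability density. By the parent's (D), the joint density of $(u,\alpha,\zeta)$ is at most
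$$12B_d\;q_C(u)\,\rho_u(\alpha)\,\rho_u(\zeta). \tag{9}$$
By Lemma 3, $(u,(1-s)\alpha+s\zeta)$ has density at most $12\cdot2^kB_dq_v\le B_{d+1}q_v$.

**Stage $i=0$.** Put $g=S(Z-\xi)$. Now $g\in\kappa^{r+1}\tau^2I$ and $b=\kappa^{r+1}\tau^2$. By (6) and (8), $g+H'(C')\subseteq3\kappa H(C')\subseteq H(C')$. So $w+g$ is a witness for (G).

For (D), let $\zeta=Z_{v\setminus C}$, so that (9) holds by (7). The point of interest is $(u,\alpha')$ with $\alpha'=\alpha+S(\zeta-\alpha)$. Apply Lemma 2 to the view $v$, the box $H(v)$ and the parent's witness for $v$. Both $h_A$ and $h_A+g$ lie in $H(v)/(2L)$ by (6), so almost surely
$$q_v(u,\alpha)\le12\,q_v(u,\alpha').$$
We may therefore replace $\rho_u(\alpha)$ by $12\rho_u(\alpha')$ in (9). For fixed $(u,\zeta)$, the map $\alpha\mapsto\alpha'$ has Jacobian at least $(1-s_1)^k\ge2^{-k}$. Integrating out $\zeta$ bounds the density of $(u,\alpha')$ by $144\cdot2^kB_dq_v\le B_{d+1}q_v$. ∎

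### A.3 Proof for Theorem 1

Inequality (1) was proved in A.1. Theorem 2 and the Cauchy–Schwarz inequality give
$$\mathbb E_Q[F^2\mathbf 1_\Omega]\le N^2\,2^{14kr}B\,\mathbb E_PF^2 .$$
This proves (2) for $r\ge2$, since then $r\le2(r-1)$.

For $r=1$ we must remove the dependence on $k$. Let $\delta^2=\mathbb E_PF^2<\infty$. Fix a view $v$, write $f=f_v$, and let $\|\cdot\|$ be the norm of $L^2(q_v)$ in the variable $u$. Since $F$ is Lebesgue square integrable on $K$, Fubini's theorem on small product neighborhoods shows that $f$ is locally square integrable in the interior of $K_v$.

Let $0<s\le1/L$ and $a\in I_v/L$. By (3), the map $x\mapsto(1-s)x+sa$ sends $q$ to a density at most $12q$. Changing $a$ affects only the component $f$, because the views are disjoint. Hence
$$\big\|f((1-s)u+sa)-f((1-s)u)\big\|\le7\delta. \tag{10}$$

Let $\varphi$ be a smooth product probability density on $\mathbb R^v$, supported in the interior of $I_v/L$, with $\int|\partial_j\varphi|=O(L)$ for each $j$. Put
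$$f_s(u)=\int f((1-s)u+sa)\,\varphi(a)\,da .$$
This function is smooth in $(s,u)$ for $u$ near $K_v$, and
$$\nabla f_s(u)=-\frac{1-s}{s}\int f((1-s)u+sa)\,\nabla\varphi(a)\,da,$$
$$\partial_sf_s(u)=-\frac1s\int f((1-s)u+sa)\,\operatorname{div}_a\big((a-u)\varphi(a)\big)\,da .$$
Both kernels have integral zero, so we may subtract $f((1-s)u)$ inside each integral. Uniformly in $u\in K_v$, both are bounded by $n\varphi+2L\sum_j|\partial_j\varphi|$, whose integral is $L^{O(1)}$. Minkowski's inequality and (10) give
$$\|\nabla f_s\|+\|\partial_sf_s\|\le L^{O(1)}\delta/s. \tag{11}$$

A log-concave vector $Y$ satisfies
$$\operatorname{Var}\psi(Y)\le O(1)\,\mathbb E|Y-\mathbb EY|^2\;\mathbb E|\nabla\psi(Y)|^2$$
for smooth $\psi$ (Kannan et al., 1995; Bobkov, 1999). Applied to the normalized density $q_v$, this yields a constant $c_v$ with $\|f_{1/L}-c_v\|\le L^{O(1)}\delta$. Put $s_*=\tau^2/(4L^2)$. Integrating (11) from $s_*$ to $1/L$ gives $\|f_{s_*}-c_v\|\le L^{O(1)}\delta$.

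It remains to compare $f$ with $f_{s_*}$. Fix $a\in I_v/L$ and let $u'=(1-s_*)u+s_*a$. For $u\in\Omega_v$ we have $|u'-u|_\infty\le\tau^2/(2L)$. Lemma 2 with $H=\tau^2I$ gives
$$q_v(u)\le12\int\min\{q(u,z),q(u',z)\}\,dz .$$
Since $f(u)-f(u')=F(u,z)-F(u',z)$ for every $z$,
$$\int_{\Omega_v}|f(u)-f(u')|^2q_v(u)\,du\le24\delta^2+24(1-s_*)^{-n}\delta^2\le120\delta^2 .$$
Averaging over $a$, we conclude that $\|(f_v-c_v)\mathbf 1_{\Omega_v}\|\le L^{O(1)}\delta$.

There are at most $n$ views. With $c_*=\sum_vc_v$, inequality (5) therefore gives
$$\|(F-c_*)\mathbf 1_\Omega\|_{L^2(Q)}\le\sqrt B\,L^{O(1)}\delta .$$
Taking $Q=P$ and using $P(\Omega)\ge1/2$ shows that $|c_*|\le L^{O(1)}\delta$. This proves (2). ∎

### A.4 Proof for Theorem 3

(a) Let $\ell=\ell(\delta)$ and $\Gamma=2^{ck(r-1)}\ell^{cr^2}$, with $c$ from Theorem 1. For $\delta\le t\le1$, choose $\tau=\Gamma^{1/(2r)}(\delta/t)^{1/r}\ge\delta$. If $\tau\le1/2$, Theorem 1 and Markov's inequality give $Q(|F|>t)\le B(\ell^{cr}+1)\tau^2$. If $\tau>1/2$, then $4\tau^2>1$. In both cases,
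$$Q(|F|>t)\le4B\,\ell^{cr}\,\Gamma^{1/r}(\delta/t)^{2/r}.$$
Integrate over $[\delta,1]$ against $2t\,dt$ and against $dt$. On this interval,
$$t(\delta/t)^{2/r}\le\delta^{2/r}/t,\qquad(\delta/t)^{2/r}\le\delta^{\min(1,2/r)}/t .$$
The interval $[0,\delta]$ contributes at most $\delta^2$ and $\delta$ respectively. The resulting factor $O(\ln(1/\delta))$ is absorbed by enlarging $c$.

(b) For scores $a,b\in[-1,1]$, the Hellinger affinity of the two label distributions is at most $1-c_1(a-b)^2$, for an absolute $c_1>0$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $F$ then has likelihood at least that of $F^*$ with probability at most $\exp(-c_1m\,\mathbb E_P(F-F^*)^2)$. By a union bound, with probability at least $1-\eta$,
$$\mathbb E_P(\hat F-F^*)^2\le\delta^2:=e_m/c_1 .$$
Taking $c_1\le1$ ensures $\delta\ge1/(2m)$.

At each input, the excess logloss is at most $(\hat F-F^*)^2/8$. The excess 0-1 loss of $\operatorname{sign}\hat F$ is at most $|\hat F-F^*|/2$. Since $|\hat F-F^*|\le2$, part (a) finishes the proof when $\delta\le1/2$. For larger $\delta$ the bounds are trivial. ∎

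### A.5 Proof for Theorem 4

Write $x_0$ for coordinate $j_0$, and put $\Sigma=\sum_{j\in M}x_j$. Under $P$, let $(x_0,x_M)$ be uniform on the polytope
$$0\le x_0\le1,\qquad x_M\in[-1,1]^M,\qquad|\Sigma|\le x_0,$$
and call its volume $V$. Under a second distribution $R$, let $x_0$ have density $8x_0$ on $[0,1/2]$, and let $x_M$ be independently uniform on $[\frac1{4a},\frac1{2a}]^M$. Under both distributions, all other coordinates are independent and uniform on $[0,1]$. The value of $\lambda$ is positive and depends only on $a$.

Every view omits $j_0$ or some $j\in M$. We compare the corresponding marginals on the support of $R$.

- If $j_0$ is omitted, $R$ has density $(4a)^a$, and $P$ has density $(1-|\Sigma|)/V\ge1/(2V)$.
- If $j\in M$ is omitted, $R$ has density $8x_0(4a)^{a-1}$. Under $P$, the admissible values of $x_j$ form an interval of length $2x_0$ inside $[-1,1]$, so $P$ has density $2x_0/V$.

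Thus $R_v\le A\,P_v$ for all views, where $A\ge1$ depends only on $a$. The distribution $Q=(1-1/A)P+R/A$ has view ratio at most 2.

(a) Let $\bar x_j$ be $x_j$ clipped to $[-1,1]$, and define
$$F_t(x)=\mathbf 1\{x_0\le t\}\Big(\frac1a\sum_{j\in M}\bar x_j\Big)^{a-1}.$$
Each term of the expanded power omits some $j\in M$, so $F_t$ is view-additive. Under $P$, the event $x_0\le t$ has probability at most $2^at^2/V$, and on it $|F_t|\le t^{a-1}$. Under $R$, this event has probability $4t^2$, and on it $F_t\ge(4a)^{-(a-1)}$. This proves (a).

(b) Take $\mathcal F=\{F_t,-F_t\}$. The Kullback–Leibler divergence between the two laws of the training sample is at most $m\,\mathbb E_PF_t^2/2$. Choose $t$ to be a small multiple of $m^{-1/(2a)}$, the multiple depending only on $a$, so that this divergence is at most $1/2$. By Pinsker's inequality, the two laws are within total variation distance $1/2$.

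At an input with $F_t\ge(4a)^{-(a-1)}$, the two label probabilities lie on opposite sides of $1/2$, at a distance bounded below in terms of $a$. For either loss, the two excess losses of any prediction there sum to at least a positive constant depending only on $a$. By (a), the two excess testing losses of any predictor therefore sum to at least $\gamma' t^2$, where $\gamma'>0$ depends only on $a$.

Integrate against the common part of the two sample laws, which has mass at least $1/2$. One of the two expected excess losses is then at least $\gamma't^2/4$. Decreasing $\gamma$ completes the proof. ∎
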